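# Recovering Hidden Variables from the Edges Added by Segregation

Claude

*Autonomous unpublished manuscript*

## Abstract

To represent a marginal of a chain graph by a segregated graph, one must add directed edges that correspond to no mechanism. We ask what the dependence along these edges reveals about the hidden variables that caused it. We show that it can determine the entire distribution of their effects on a block of binary variables.

Suppose the block is a tree, one unconfounded unit receives a treatment with infinitely many effective levels, and every other unit has its own hidden variable of unrestricted type. Then all interference parameters, the laws of all hidden effects, and all interventional distributions of the block are identified. So are the effects on a later outcome confounded with any one unit. No parametric, large support or completeness assumption is needed. This follows from a graphical condition that applies to arbitrary blocks and is also necessary for trees with one treated unit. For a pair of units we find the exact minimax exponent for estimating the confounded effect. It is half of a harmonic measure.

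## 1 Introduction

Chain graphs under the Lauritzen-Wermuth-Frydenberg interpretation [10] combine directed and undirected edges. In causal inference the undirected edges describe outcomes that influence each other at equilibrium [11], as when infection passes within a household.

Shpitser [16] showed that the conditional independences in any marginal of a chain graph are represented by a *segregated graph* (SG). His construction adds an edge $W\to Z$ whenever $W\to\circ-\dots-\circ-Z\leftarrow U$ is present and $U$ is hidden. Other representations of these independences are studied in [14, 12], and causal semantics with confounding in [17]. Sherman and Shpitser [15] gave a complete identification algorithm for the case where no hidden variable is a member or a parent of a non-trivial block. In that case no edges need to be added.

This paper studies the added edges themselves. In a directed acyclic graph, a parentless hidden variable with one child leaves no trace in the observed distribution [4]. We show that in a block, the law of the effect of such a variable can be recovered through an added edge. Once recovered, it can be removed by deconvolution, which gives access to the next hidden variable. A single treatment can resolve a whole tree in this way.

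Several ingredients come from elsewhere. Lemma 4.1 is a version of the identifiability of mixed logit models [5]. Fox and Lazzati [6] identify interactions among binary choices using an excluded covariate for every choice. Here the logit form follows from the graph, and one treated unit can suffice. Separating independent summands by ratios of characteristic functions goes back to Kotlarski [9]. Burgarth and Maruyama [3] used zero forcing to identify a non-random quantum spin Hamiltonian from a few sites, and Corollary 4.2 involves the positive semidefinite variant of that rule [2]. The role of harmonic measure in analytic continuation is classical, see [18].

Section 2 works out the smallest example, and Section 3 defines the model. Section 4 gives the general theorem, and Section 5 treats a single treated unit. Section 6 covers causal effects and their estimation, and Section 7 states what remains open. All proofs are in the supplementary material.

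## 2 Motivating Example: A Neighbor's Dose as an Instrument

A mother receives a randomized vaccine dose $W$. Her infection status $Y$ interacts with that of her child, $Z$. The child's hidden health $U$ affects both $Z$ and a later outcome $O$. The variables $Y,Z,O$ are binary, and the chain graph is

$$W\to Y-Z\to O,\qquad Z\leftarrow U\to O .$$

Put $q(u)=p(O=1\mid Z=1,u)$. The target is $\tau=E\,q(U)=p(O=1\mid \mathrm{do}(Z=1))$.

The construction in [16] adds $W\to Z$, orients $Z\to Y$, and replaces $U$ by $Z\leftrightarrow O$. This gives the instrumental variable graph, in which $\tau$ can in general only be bounded [1, 7].

The added edge alone is enough to prevent identification, because with it $e=p(Z=1\mid w,u)$ is unrestricted. Suppose $e$ and $q$ are bounded away from 0 and 1, and append a fair sign $\epsilon$ to $U$. For small $\eta$, replace $e$ by $(1+\eta\epsilon)e$ and $q$ by $q+\eta(\eta-\epsilon)$. The observed law is unchanged, while $\tau$ increases by $\eta^2$.

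In the original graph, however, every positive model has $p(y,z\mid w,u)\propto t_w^{\,y}\lambda^{yz}\theta(u)^{-z}$. Hence

$$p(Z=1\mid w,u)=\frac{x(w)}{x(w)+\theta(u)},\qquad x(w)=\frac{1+\lambda t_w}{1+t_w}=\frac{p(Y=0\mid Z=0,w)}{p(Y=0\mid Z=1,w)} .$$

So the dependence along the added edge is a Stieltjes transform of the law of $\theta(U)$, evaluated at the observable point $x(w)$.

Take doses $w_1,\dots,w_k$ with distinct values $x_j=x(w_j)$. Partial fractions in $\theta$ give

$$\tau-\sum_{j=1}^k 2\Big(\prod_{i\ne j}\frac{x_j+x_i}{x_j-x_i}\Big)p(Z=1,O=1\mid w_j)=E\Big[q(U)\prod_{j=1}^k\frac{\theta(U)-x_j}{\theta(U)+x_j}\Big].$$

Every $x_j$ lies between 1 and $\lambda$, so the right side tends to zero as $k\to\infty$ by dominated convergence. Thus $\tau$ is identified whenever $x(w)$ takes infinitely many values, however narrow their range. If $p(Z=1\mid w,u)\in[\delta,1-\delta]$, the error with $k$ doses is at most $(1-2\delta)^k$.

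## 3 Background and Preliminaries

We consider a chain graph $\mathcal G$ with a block $B$, which is a connected undirected graph of at least two observed binary variables. The parents of $B$ are an observed *dose* $W$ and a set $H$ of hidden variables. These have no parents or neighbors, so they are mutually independent. Their state spaces are arbitrary. Other randomized treatments may be held fixed.

A vertex of $B$ is *confounded* if it has a hidden parent, and *clean* otherwise. Let $D\subsetneq B$ be the non-empty set of children of $W$. We write $\mathcal X_N=\{0,1\}^N$, use $b_N$ for the restriction of $b$ to $N$, and put $b^Q=\prod_{V\in Q}b_V$.

A *model* for $\mathcal G$ consists of laws for the hidden variables and a positive kernel

$$p(b\mid w,h)\propto\prod_Q\phi_Q(w,h)^{\,b^Q}. \tag{1}$$

Here $Q$ ranges over the non-empty complete subsets of $B$, and the *potential* $\phi_Q>0$ depends only on the common parents of the vertices in $Q$. This is the chain graph factorization [10], normalized so that Möbius inversion recovers the potentials from the kernel. It imposes no further restriction.

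The *hidden law* is the joint law of $(\phi_Q(w,H))_Q$, for each $w$. It includes the values of all non-random potentials, such as the interaction between two units that share no hidden parent. A quantity is *identified* at a model if it takes the same value in every model for $\mathcal G$ with the same observed kernel $p(b\mid w)$.

If $D$ is clean, the dose enters (1) only through the non-random *tilt*

$$t_w(y)=\prod_{Q\subseteq D}\phi_Q(w)^{y^Q},\qquad y\in\mathcal X_D .$$

For $|D|=1$, the dose is *rich* if $w\mapsto p(\cdot\mid w)$ takes infinitely many values. For a larger clean $D$, it is rich if $\{t_w\}$ has an interior point in $\{t>0:t(0)=1\}$.

## 4 Recovering the Hidden Law

Our plan is to move the tilt through the block. Lemma 4.1 converts knowledge of all tilts into knowledge of a mixing measure. Lemmas 4.2 and 4.3 carry a tilt across clean vertices. Lemma 4.4 removes the hidden effects at the new position and splits the rest of the block into independent parts. Induction then gives Theorem 4.1.

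For a finite set $\mathcal X$ containing an element $0$, and for $t\in(0,\infty)^{\mathcal X}$ and $\ell\in\mathbb R^{\mathcal X}$, put

$$e_y(t,\ell)=\frac{t(y)\exp\ell(y)}{\sum_{y'}t(y')\exp\ell(y')} .$$

**Lemma 4.1** *Let $\nu$ be a finite signed measure on $\{\ell:\ell(0)=0\}$, and fix $y$. If $\int e_y(t,\ell)\,\nu(d\ell)=0$ on a non-empty open set of $t$, then $\nu=0$. If $|\mathcal X|=2$ and $\nu$ has bounded support, vanishing at infinitely many ratios $t(1)/t(0)$ suffices.*

Call $C\subseteq B$ *closed* if no hidden variable has children in both $C$ and $B\setminus C$. A *pair* $(N,C)$ consists of disjoint non-empty subsets of $B$, where $C$ is closed, is disjoint from $D$, and has all its outside neighbors in $N$.

For $b=(y,c)\in\mathcal X_N\times\mathcal X_C$ define

$$F_C(y,c)=\prod_{Q\cap C\neq\emptyset}\phi_Q^{\,b^Q},\qquad m_C(y)=\sum_cF_C(y,c),$$

$$\pi_C(c\mid y)=\frac{F_C(y,c)}{m_C(y)},\qquad L_C(y)=\log\frac{m_C(y)}{m_C(0)}.$$

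These quantities are random through the hidden parents of $C$. Since $C$ is closed, the ratios $F_C(y,c)/F_C(0,c)$ are non-random. The quantity $\exp L_C(y)$ is a weighted average of these ratios, so **$L_C$ is bounded**, whatever the hidden variables are.

The *response* of the pair is the function

$$t\mapsto E\Big[\frac{t(y)F_C(y,c)}{\sum_{y',c'}t(y')F_C(y',c')}\Big]=E\big[\pi_C(c\mid y)\,e_y(t,L_C)\big], \tag{2}$$

given for all $(y,c)$. It describes an imagined experiment in which $N$ is clean and can be tilted at will.

A *step* from $(N,C)$ is a partition $N\cup C=K\cup N'\cup C_1\cup\dots\cup C_r$, with $N'\ne\emptyset$, $r\ge0$ and $K$ possibly empty, such that:

1. each $(N',C_j)$ is a pair with $C_j\subseteq C$;
2. the vertices of $K\cap C$ are clean;
3. within $K\cup N'$ there are $|N'|$ vertex-disjoint paths from $N$ to $N'$, where single vertices count as paths.

A *sweep* of a pair is a step, followed by a sweep of each $(N',C_j)$, with finitely many steps in total. The *cell* of a step is $S=N'\cap C$. The cells of a sweep are disjoint and closed, and they contain every confounded vertex of $C$.

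For a step, let $\mathcal Q$ consist of the complete subsets of $K\cup N'$ that meet $C$ and are not contained in $S$. Each of these meets $K\cap C$ or $N$, so its potential is non-random. We have

$$F_C=\chi\, M\prod_jF_{C_j},\qquad \chi=\prod_{Q\in\mathcal Q}\phi_Q^{\,b^Q},\qquad M=\prod_{Q\subseteq S}\phi_Q^{\,b^Q}, \tag{3}$$

and $M,F_{C_1},\dots,F_{C_r}$ are independent. We regard $M$ as a function on $\mathcal X_{N'}$.

The *transfer matrix* has entries $T(y,y')=\sum\chi(b)$, the sum being over $b\in\mathcal X_{K\cup N'}$ with $b_N=y$ and $b_{N'}=y'$. A model is *regular* for a sweep if at every step $T$ has rank $2^{|N'|}$.

**Lemma 4.2** *Regularity fails only on a proper algebraic subset of the values of the non-random potentials.*

In particular, regularity places no condition on the laws of the hidden effects.

**Lemma 4.3** *The response of $(N,C)$ determines $\phi_Q$ for $Q\in\mathcal Q$. If $T$ has rank $2^{|N'|}$, it also determines, for all $y\in\mathcal X_{N'}$ and $c_j\in\mathcal X_{C_j}$, the measures*

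$$E\Big[\prod_j\pi_{C_j}(c_j\mid y)\,;\ L\in\cdot\,\Big],\qquad L=\log M+\sum_jL_{C_j}. \tag{4}$$

At this point we know the law of a sum of independent terms, none of whose laws is known.

**Lemma 4.4** *The measures (4) determine the law of $M$ and the response of each $(N',C_j)$.*

This is the central step. It rests on the identity

$$\pi_C(0\mid y)\exp L_C(y)=\pi_C(0\mid 0), \tag{5}$$

which holds because $F_C(y,0)=1$. The identity turns an observable ratio of transforms into a recurrence for the moments of one summand.

**Theorem 4.1** *Suppose $D$ is clean and $(D,B\setminus D)$ has a sweep. Then the hidden law is identified at every model that is regular for the sweep and has a rich dose.*

The first consequence extends Section 2 to blocks of any shape.

**Corollary 4.1** *Suppose $D=\{Y\}$ and the only confounded vertex is $Z\neq Y$. If $p(Z=1\mid w)$ takes infinitely many values, the hidden law is identified.*

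For the second, color $D$ black and the rest of $B$ white. Whenever a black vertex has exactly one neighbor in some connected component of the white vertices, color that neighbor black. The set $D$ is a *positive semidefinite zero forcing set* [2] if all of $B$ can be colored black in this way.

**Corollary 4.2** *Suppose each hidden variable has at most one child in $B$, and $D$ is a clean positive semidefinite zero forcing set. Suppose the dose is rich, and in (1) no edge has conditional odds ratio 1 at any configuration of the other vertices. Then the hidden law is identified.*

## 5 A Single Treated Unit

When the dose acts on one vertex of a tree, we can say exactly which hidden structures are recoverable.

**Theorem 5.1** *Let $B$ be a tree, let $D=\{Y\}$, and let $W$ have infinitely many values. The following are equivalent.*

*(a) The hidden law is identified at every model with a rich dose and with edge potentials different from 1.*

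*(b) $Y$ is clean, and no hidden variable has two children in $B$.*

*The implication (a) $\Rightarrow$ (b) holds for every block.*

No two confounded vertices of a block can be separated by observed variables. So if every vertex except $Y$ is confounded, the theorem recovers interactions between vertices for which conditional independence does not even reveal adjacency.

With one treated vertex, cycles can prevent a sweep. A different argument covers all blocks under extra assumptions. Call a model *attractive* if every edge potential exceeds 1 and $\phi_Q=1$ for $|Q|\geq3$.

**Theorem 5.2** *Let $B$ be any block, let $D=\{Y\}$, and assume (b). Consider two attractive models with rich doses and the same observed kernel. If in both models each $\phi_V$, $V\ne Y$, is bounded above, then their edge potentials agree. If in both models each such $\phi_V$ takes finitely many values, then their hidden laws agree.*

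The number of hidden states need not be known, and no genericity is assumed. The proof reads the model from the top of the support of $L_{B\setminus D}$.

## 6 Causal Inference and Interference Analysis

An intervention $\mathrm{do}(a)$ on $A\subseteq B$ replaces (1) by $p(b_{B\setminus A}\mid a,w,h)$ [11]. The hidden law therefore determines every interventional distribution of the block.

Effects on later outcomes need one more fact. It is a completeness property, of the kind that proximal methods assume [13].

**Lemma 6.1** *Under the hypotheses of Theorem 4.1, fix $b$, and let $g$ be a bounded function of the potentials within one cell. If $E[g\,p(b\mid w,H)]=0$ for all $w$, then $g=0$ almost surely.*

**Theorem 6.1** *Under the hypotheses of Theorem 4.1, add an observed finite-valued outcome $O$ with parents in $B\cup H$. Suppose the children in $B$ of its hidden parents all lie in one cell. Then $p(b_{B\setminus A},o\mid\mathrm{do}(a),w)$ is identified from $p(b,o\mid w)$ for every $A\subseteq B$.*

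The outcome may depend directly on every vertex of the block, including the treated one.

### 6.1 The Minimax Rate in the Motivating Example

Identification by analytic continuation need not permit useful estimation. We show that with bounded confounding the rate in Section 2 is polynomial.

Fix $0<x_-<x_+$, $0<\theta_-<\theta_+$ and $\Lambda,\eta>0$. Let $\mathcal M$ be the class of models of Section 2, with $W\in[0,1]$, that satisfy:

- $x(\cdot)$ is $\Lambda$-Lipschitz with range $[x_-,x_+]$;
- $\theta(U)\in[\theta_-,\theta_+]$;
- $p(Y=0\mid z,w)\ge\eta$ for all $z,w$.

We assume $\mathcal M$ is non-empty. The experimenter chooses $n$ doses and observes an independent copy of $(Y,Z,O)$ at each.

Put $I=[x_-,x_+]$ and $J=[-\theta_+,-\theta_-]$. Let $\omega\in(0,1)$ be the harmonic measure of $I$ at $\infty$ in the complement of $I\cup J$ in the Riemann sphere. The classical formula for two intervals is

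$$\omega=\frac{\int_{-\infty}^{-\theta_+}\Delta(x)^{-1/2}dx}{\int_{-\theta_-}^{x_-}\Delta(x)^{-1/2}dx},\qquad \Delta(x)=(x+\theta_+)(x+\theta_-)(x-x_-)(x-x_+).$$

**Theorem 6.2** *For some $c>0$, with the infimum over designs and estimators,*

$$c\,n^{-\omega/2}\le\inf\,\sup_{\mathcal M}E|\hat\tau-\tau|\le n^{-\omega/2+o(1)} .$$

If $x(w)$ and $\theta(U)$ have the same range, reflection exchanges $I$ and $J$. Then $\omega=1/2$, and the rate is $n^{-1/4+o(1)}$.

## 7 Discussion and Conclusions

Adding the edges of a segregated graph preserves conditional independence, but it can turn an identified effect into an unidentified one. In the original chain graph, the dependence along these edges is an invertible transform of the hidden effects. We used this to recover hidden laws, interference parameters and confounded effects.

The results concern positive models with binary block variables. They rely on the chain graph factorization holding given the hidden variables, and on the treated vertices being clean. We have not shown that condition (b) of Theorem 5.1 is generically sufficient for blocks with cycles and unrestricted hidden variables. Theorem 5.2 is our best result in that direction. The minimax rate is proved only for a pair of units.

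# Supplementary Material

## 1 Proofs

**Proof of Lemma 4.1.** When every coordinate of $t$ has positive real part, $|e_y(t,\ell)|\le |t(y)|/\mathrm{Re}\,t(y)$. The integral is therefore holomorphic on this domain, and so it vanishes for all positive $t$.

In the second case, the integral is a holomorphic function of $t(1)/t(0)$ on the Riemann sphere minus a compact subinterval of $(-\infty,0)$. Its zeros accumulate in $[0,\infty]$, so again it vanishes for all positive $t$.

Let $\gamma(y')$, $y'\in\mathcal X$, be independent standard Gumbel variables. Then

$$e_y(t,\ell)=P\Big(\ell(y')-\ell(y)+\gamma(y')-\gamma(y)\le\log\frac{t(y)}{t(y')}\ \text{ for all }y'\ne y\Big).$$

Let $\nu'$ be the image of $\nu$ under the bijection $\ell\mapsto(\ell(y')-\ell(y))_{y'\ne y}$. The convolution of $\nu'$ with the law of $(\gamma(y')-\gamma(y))_{y'\neq y}$ has zero distribution function, so it is zero. That law has characteristic function $\Gamma(1+i\sum\xi_{y'})\prod\Gamma(1-i\xi_{y'})$, which has no zeros. Hence $\nu'=0$. □

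**Proof of Lemma 4.2.** It suffices to find, for each step, one choice of potentials at which $T$ has full column rank. Each path in condition 3 meets $N'$ only at its last vertex. Shorten it so that it meets $N$ only at its first vertex. All its edges then belong to $\mathcal Q$.

Give these edges potential 2, and give the other members of $\mathcal Q$ potential 1. Up to a positive factor and repetition of rows, $T$ is a Kronecker product of $|N'|$ powers of the invertible matrix $\begin{pmatrix}1&1\\1&2\end{pmatrix}$. □

**Proof of Lemma 4.3.** Let $V\in N\cup(K\cap C)$. Every potential in $F_C$ whose index contains $V$ is non-random. At $t\equiv1$, divide the response at $b$ by the response at the configuration obtained from $b$ by setting $b_V=0$. The ratio is

$$\prod_{Q\ni V,\ Q\cap C\ne\emptyset}\phi_Q^{\,b^Q}.$$

Möbius inversion determines each of these potentials. Every $Q\in\mathcal Q$ contains such a $V$, so $\chi$ and $T$ are determined.

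Put $t'=T^\top t$. For $b\in\mathcal X_{N\cup C}$, write $y=b_{N'}$ and $c_j=b_{C_j}$. By (3),

$$\frac{t(b_N)F_C(b)}{\sum_{\tilde b}t(\tilde b_N)F_C(\tilde b)}=\frac{t(b_N)\chi(b)}{t'(y)}\;e_y(t',L)\prod_j\pi_{C_j}(c_j\mid y). \tag{6}$$

The first factor on the right is positive, non-random and determined. Since $T^\top$ is surjective, $t'$ ranges over an open set of positive vectors. Take expectations, and apply Lemma 4.1 to the difference of the measures (4) in two models with the same response. □

**Proof of Lemma 4.4.** Summing (4) over all $c_j$ gives the law of $L$. Fix $j$. For complex vectors $s$ indexed by $\mathcal X_{N'}\setminus\{0\}$, put

$$R(s)=E\exp(s\cdot L_{C_j}),\qquad R_{y,c}(s)=E\big[\pi_{C_j}(c\mid y)\exp(s\cdot L_{C_j})\big].$$

Since $L_{C_j}$ is bounded, these functions are entire. They are positive at real $s$.

Sum (4) over $c_i$ for $i\ne j$ and take Fourier transforms. For real $\xi$ near 0, independence gives

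$$\frac{E[\pi_{C_j}(c\mid y)\exp(i\xi\cdot L)]}{E\exp(i\xi\cdot L)}=\frac{R_{y,c}(i\xi)}{R(i\xi)} .$$

If a second model, marked by tildes, has the same measures (4), then the entire function $R_{y,c}\tilde R-\tilde R_{y,c}R$ vanishes at all small imaginary $s$. It therefore vanishes everywhere. So $r_{y,c}=R_{y,c}/R$ is determined at every real $s$.

Let $\delta_y$ be the unit vector at $y\neq0$. Identity (5) gives $R_{y,0}(s+\delta_y)=R_{0,0}(s)$, that is,

$$R(s+\delta_y)=R(s)\,\frac{r_{0,0}(s)}{r_{y,0}(s+\delta_y)} .$$

Since $R(0)=1$, this determines $R$ at every non-negative integer vector, and with it $R_{y,c}=r_{y,c}R$. These values are the moments of the compactly supported measure $E[\pi_{C_j}(c\mid y);\ \exp L_{C_j}\in\cdot\,]$, so they determine it. By (2), they determine the response of $(N',C_j)$. Summing over $c$, they also determine the law of $L_{C_j}$.

Finally, the characteristic function of $\sum_jL_{C_j}$ is analytic and equals 1 at 0, so it is non-zero on a dense set. Division determines the characteristic function of $\log M$ on that set, and continuity determines it everywhere. □

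**Proof of Theorem 4.1.** Put $C=B\setminus D$. The observed kernel at $w$ is the response of $(D,C)$ at $t_w$. Since $F_C(y,0)=1$, we have $t_w(y)=p(y,0\mid w)/p(0,0\mid w)$. Thus the tilts, and the potentials within $D$, are identified. By richness, (2) and Lemma 4.1, so are the measures

$$E[\pi_C(c\mid y);\ L_C\in\cdot\,], \tag{7}$$

and hence the whole response.

We show by induction on the number of steps that the response of a pair in the sweep determines the joint law of the potentials meeting its second set. Lemma 4.3 determines the potentials in $\mathcal Q$. In particular, any competing model has the same $T$. Lemma 4.4 determines the law of $M$, and so, by Möbius inversion, the joint law of the potentials within $S$. It also determines the responses of the pairs $(N',C_j)$, to which the inductive hypothesis applies. These groups of potentials are independent, so their joint law is determined. □

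**Proof of Corollary 4.1.** Use the single step $N'=\{Z\}$, $K=B\setminus\{Z\}$, $r=0$. If $T$ were singular, $t'(1)/t'(0)$ would not depend on $t$. Then $p(Z=1\mid w)$ would be constant by (6). So the model is regular, and the dose is rich by assumption. □

**Proof of Corollary 4.2.** Every subset of $B$ is closed. Let $C\subseteq B\setminus D$ be non-empty and connected. Let $Z$ be the first vertex of $C$ to be colored black, and let $Y$ be the vertex that colors it. Just before this, $C$ lies within one white component. So $Y\notin C$, and $Z$ is the only neighbor of $Y$ in $C$.

Start with the step having $K=\emptyset$, $N'=D$, and the components of $B\setminus D$ as the $C_j$. Its transfer matrix is the identity.

At a pair $(N,C)$ with $C$ connected, choose $Y$ and $Z$ as above, so that $Y\in N$. Take $K=\{Y\}$, $N'=(N\setminus\{Y\})\cup\{Z\}$, and the components of $C\setminus\{Z\}$ as the $C_j$. This is a step, and repeating it gives a sweep.

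The transfer matrix of this step is block diagonal, with one $2\times2$ block for each configuration of $N\setminus\{Y\}$. The cross-product ratio of each block is a conditional odds ratio of $Y$ and $Z$. So every block is invertible, and Theorem 4.1 applies. □

**Proof of Theorem 5.1.** Any vertex of a tree is a positive semidefinite zero forcing set, and the conditional odds ratio of a tree edge is its potential. So (b) implies (a) by Corollary 4.2.

For the converse, let $B$ be any block. Set all edge potentials to 2, and set to 1 every other potential not specified below.

Suppose $Y$ has a hidden parent $U$. By the choice of $\phi_Y$, we can make $p(Y=1\mid w,u)$ any function with values in $(0,1)$, while $p(b_{B\setminus D}\mid y)$ stays fixed. Choose $a_w\in(1/4,3/4)$ taking infinitely many values. Compare $p(Y=1\mid w,u)=a_w$ with $a_w+u/4$, where $U$ is a fair sign. The observed kernels agree, and the hidden laws differ.

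Suppose instead that $Y$ is clean and $U$ has two children $Z_1,Z_2$. Fix a rich dose, and let $(\phi_{Z_1},\phi_{Z_2})=U\in(0,\infty)^2$. The continuous function $u\mapsto L_{B\setminus D}(1)$ has an infinite level set, because no finite set disconnects the quadrant.

By (2), the kernels $p(\cdot\mid\cdot,u)$ for $u$ in this level set lie in a finite-dimensional space. So finitely many of them satisfy a non-trivial linear relation. Its coefficients sum to zero, since the kernels are normalized. Its positive and negative parts, rescaled, are different laws for $U$ with the same observed kernel. □

**Proof of Theorem 5.2.** Put $C=B\setminus\{Y\}$ and $\psi=(\phi_V)_{V\in C}$. The coordinates of $\psi$ are independent. Write $L(\psi)=L_C(1)$ and $\pi_\psi=\pi_C(\cdot\mid0)$. As in the proofs of Theorem 4.1 and Lemma 4.3, the two models share the tilts, the measures (7), and the potentials of the edges at $Y$.

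We first show that $L$ is strictly increasing in each coordinate. We have

$$\partial L/\partial\log\psi_V=p_\psi(V=1\mid Y=1)-p_\psi(V=1\mid Y=0).$$

For an attractive model, Holley's theorem [8] gives a coupling $X\ge X'$ of these two conditional laws on $B$. Suppose $EX_V=EX'_V$ for some $V\neq Y$. The conditional probability of $V=1$ given all other vertices is strictly increasing in each neighbor of $V$. So $X=X'$ almost surely on those neighbors. Repeating this along a path to $Y$ contradicts $X_Y\ne X'_Y$.

Let $\psi^*$ be the vector of essential suprema. By independence, the top of the support of $L$ is $\ell^*=L(\psi^*)$. By strict monotonicity, the sets $\{\psi\le\psi^*:L(\psi)>\ell^*-\varepsilon\}$ shrink to $\psi^*$ as $\varepsilon\downarrow0$. Hence

$$E[\pi_\psi\mid L>\ell^*-\varepsilon]\to\pi_{\psi^*}.$$

The left side is determined by (7). Möbius inversion of the limit gives $\psi^*$ and the edge potentials within $C$. This proves the first claim. The two models now share the functions $L$ and $\pi_\psi$.

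For the second claim, put $\mu_V(a)=P(\psi_V=a)/P(\psi_V=\psi_V^*)$. The mass of a point $\psi$ is $P(L=\ell^*)\prod_V\mu_V(\psi_V)$. An *axis point* is obtained from $\psi^*$ by lowering one coordinate $V$ to a value $a$.

Suppose the models differ. Among the finitely many axis points with $\mu_V(a)\ne\tilde\mu_V(a)$, choose one with the largest value $\ell$ of $L$. Consider a point on level $\ell$ with two or more lowered coordinates. Its projections on the axes lie on higher levels, so it has the same mass in both models.

On level $\ell$, the difference of the two laws is therefore non-zero and is carried by axis points, at most one per axis. The vectors $\pi_\psi$ at these points are linearly independent. Indeed, if $1_V$ is the configuration with a single 1 at $V$, then

$$\pi_\psi(1_V)-\psi^*_V\pi_\psi(0)=(\psi_V-\psi_V^*)\pi_\psi(0)$$

is non-zero only at the point on axis $V$. So the measures (7) differ at $\ell$, a contradiction. □

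**Proof of Lemma 6.1.** Follow the sweep from its first step to the step with the given cell. We claim that at each pair $(N,C)$ on the way,

$$E[g\,\pi_C(b_C\mid b_N);\ L_C\in\cdot\,]=0 .$$

At the first pair this follows from richness and Lemma 4.1.

Suppose it holds at $(N,C)$. Write $\pi_j=\pi_{C_j}(b_{C_j}\mid b_{N'})$. By (6) and Lemma 4.1,

$$E\Big[g\,\exp(i\xi\cdot\log M)\prod_j\pi_j\exp(i\xi\cdot L_{C_j})\Big]=0\qquad\text{for all }\xi .$$

By independence this is a product of $r+1$ expectations, exactly one of which contains $g$.

If the cell belongs to the sweep of $(N',C_j)$, the other factors are non-zero near $\xi=0$. So $E[g\,\pi_j\exp(i\xi\cdot L_{C_j})]$ vanishes near 0. It is analytic, so it vanishes everywhere. This is the claim at $(N',C_j)$.

If the cell is that of the current step, the other factors are analytic and positive at 0. Their product is non-zero on a dense set. So $E[g\exp(i\xi\cdot\log M)]=0$ for all $\xi$. Since $g$ is a function of $M$, we get $g=0$ almost surely. □

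**Proof of Theorem 6.1.** Let $\Phi$ be the vector of random potentials, and put $\bar q(o\mid b,\Phi)=E[p(o\mid b,H)\mid\Phi]$. Cells are closed and the hidden variables are independent. So $\bar q$ depends only on the potentials within the cell in the statement. We have

$$p(b,o\mid w)=E[\bar q(o\mid b,\Phi)\,p(b\mid w,\Phi)].$$

By Theorem 4.1, two models with the same observed kernel share the law of $\Phi$ and the function $p(b\mid w,\Phi)$. Lemma 6.1, applied to the difference of their functions $\bar q$, shows that they also share $\bar q$. These objects determine

$$p(b_{B\setminus A},o\mid\mathrm{do}(a),w)=E\big[\bar q(o\mid a,b_{B\setminus A},\Phi)\,p(b_{B\setminus A}\mid a,w,\Phi)\big].\qquad\square$$

**Proof of Theorem 6.2.** Let $\zeta$ map the complement of $I\cup J$ in the sphere conformally onto an annulus $\{\rho<|\zeta|<1\}$. Choose it so that $I$ corresponds to the inner circle and $\zeta(\infty)>0$. The harmonic measure of $I$ is $\log|\zeta|/\log\rho$, so $\zeta(\infty)=\rho^\omega$. By uniqueness, $\zeta$ commutes with complex conjugation. It extends continuously to each side of each slit.

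*Lower bound.* Put $g=\zeta^k+(\rho^2/\zeta)^k$. On $I$ we have $\rho^2/\zeta=\bar\zeta$, so the two boundary values of $g$ agree. By Morera's theorem, $g$ is holomorphic off $J$. It satisfies

$$|g|\le2,\qquad |g|\le2\rho^k\text{ on }I,\qquad g(\infty)\ge\rho^{k\omega}.$$

Let $\alpha$ be the arcsine law on $[\theta_-,\theta_+]$, and put $v(\theta)=\mathrm{Re}\,g(-\theta+i0)$. Cauchy's formula, with the contour shrunk to $J$, gives

$$\frac{g(x)}{\sqrt{(x+\theta_-)(x+\theta_+)}}=\int\frac{v(\theta)}{x+\theta}\,\alpha(d\theta).$$

The same formula holds with $g$ and $v$ replaced by 1. Multiplying by $x$ and letting $x\to\infty$ gives $\int v\,d\alpha=g(\infty)$.

Take $t_w$ and $\lambda$ from any member of $\mathcal M$. Let $\theta(U)\sim\alpha$, $p(O=1\mid Z=0,u)=1/2$, and $q_\pm=1/2\pm v/8$. These two models lie in $\mathcal M$, and their values of $\tau$ differ by $g(\infty)/4\geq\rho^{k\omega}/4$. Their observed laws differ only in

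$$p(O=1\mid Z=1,y,w)=\tfrac12\pm\tfrac18\,g(x(w)).$$

So one observation, at any dose, has Kullback-Leibler divergence at most $\frac43\rho^{2k}$.

Choose the least $k$ with $\rho^{2k}\le1/(3n)$. The total divergence is then at most $4/9$. Le Cam's two point bound [19, Chapter 2] shows that the maximal risk is at least a constant times the difference in $\tau$. That difference is at least a constant times $n^{-\omega/2}$.

*Upper bound.* Put $m=\lceil\log^3n\rceil$ and $\varepsilon=n^{-1/2}\log^3n$. Divide the observations equally among the doses $w_j=j/m$, $0\le j\le m$. By Hoeffding's inequality, with probability $1-o(1/n)$ every empirical probability of $(y,z,o)$ at every $w_j$ is within $\varepsilon$ of its true value.

Let $\hat\tau$ be the value of $\tau$ in any member of $\mathcal M$ that fits these empirical probabilities within $\varepsilon$. If there is none, let $\hat\tau=1/2$. We work on the event above, and mark the fitted model by tildes. All constants below depend only on $\mathcal M$.

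Put $f(x)=E[q\,x/(x+\theta)]$ and $d=f-\tilde f$. Then

$$f(x(w))=p(Z=1,O=1\mid w),\qquad d(\infty)=\tau-\hat\tau .$$

The functions $f$ and $\tilde f$ are holomorphic on the sphere minus $J$, and they are uniformly bounded on its compact subsets. The denominators in the formula for $x(w)$ are bounded below on $\mathcal M$, so $|x(w_j)-\tilde x(w_j)|=O(\varepsilon)$. Hence $|d(x(w_j))|=O(\varepsilon)$. Every point of $I$ is within $\Lambda/m$ of some $x(w_j)$.

By Bernstein's approximation theorem for analytic functions, some polynomial $P$ of degree $O(\log n)$ is within $\varepsilon$ of $d$ on $I$. Markov's inequality for the derivative of a polynomial gives

$$\sup_I|P|\le O(\varepsilon)+O(m^{-1}\log^2n)\sup_I|P| .$$

Thus $\sup_I|d|=O(\varepsilon)$.

Fix $\sigma\in(\rho^\omega,1)$. Apply the three circles theorem to $d\circ\zeta^{-1}$ between the radii $\rho$ and $\sigma$. It gives

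$$|d(\infty)|\le C_\sigma\,\varepsilon^{\omega_\sigma},\qquad \omega_\sigma=\frac{\log(\sigma/\rho^\omega)}{\log(\sigma/\rho)} .$$

Since $\omega_\sigma\to\omega$ as $\sigma\to1$, the upper bound follows. □
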